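\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[top=2cm,bottom=2cm,right=2cm,left=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Minimax prediction in the Functional Autoregressive Model\\ up to the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mas and Roche obtained a prediction rate $m^*/n$ for the ridge estimator in the Functional Autoregressive Model, on regularity classes $\mathbf S(\tau)$. Their constants diverge as the model approaches instability. This paper determines what remains without uniform stability. The covariance eigenvalues $\lambda_k$ are of order $k^{-a}$ with $a>1$, the norm of the data is sub-Gaussian, and $\lambda_N\tau(N)$ decreases to zero, so that $m^*/n=o(n^{-a/(a+1)})$. We first give a Gaussian example with two roots close to one, which belongs to $\mathbf S(\tau)$ when $\tau(1)\ge 2/\lambda_2$. On it, ridge, functional PCA and the other usual spectral estimators have risk at least of order $n^{-a/(a+1)}$, however they are tuned from the estimation sample. We then show that the minimax rate is still $m^*/n$ over all stationary models with conditionally homoscedastic innovations, with no mixing, contraction or left-regularity condition. It is attained by a tuning-free combination of ridge forecasts with operator weights. Finally, if the conditional covariance of the innovations may exceed its mean by any fixed factor $K>1$, the minimax rate becomes $n^{-a/(a+1)}$.
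\end{abstract}

\section{Introduction}

Forecasting a sequence of curves is a basic task of functional time series analysis. Its reference model is the Functional Autoregressive Model (FAR),
\[
X_t=\rho X_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z,
\]
whose theory is presented in \cite{Bosq}. Estimating $\rho$ is an ill-posed problem. It is usually regularized through the spectrum of the empirical covariance operator, by functional PCA \cite{Bosq,Aue} or by a ridge penalty \cite{MR,Zhao}.

Mas and Roche \cite{MR} measure the regularity of $\rho$ in the eigenbasis of the stationary covariance operator $C$, through a class $\mathbf S(\tau)$. They obtain lower and upper bounds of order $m^*/n$ for the prediction risk, where $m^*$ is an effective dimension. Their upper bound concerns the ridge estimator, and its constants depend on $1-\|\rho\|_\infty$ and on the left-regularity constant $\|C_\varepsilon^{-1/2}\rho\|_\infty$. It therefore gives no uniform guarantee for persistent series.

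The same restriction appears in related work. Rates under source conditions are obtained in \cite{BZ} for mixing data and in \cite{Zhao} for a fixed stable FAR process, and the bounds of \cite{KVR} require uniform geometric ergodicity. In finite dimension, least squares can be analyzed without mixing \cite{SMTJR}, but there is then no regularization bias. Regret bounds \cite{Vovk,AW}, combined with the averaging device of \cite{HJW}, need no mixing either. They use only the Hilbert--Schmidt norm of $\rho$, however, and for eigenvalues of order $k^{-a}$ they stop at $n^{-a/(a+1)}$. To our knowledge, it was not known whether the faster rates brought by the regularity of $\rho$ hold uniformly in the persistence.

We answer this question for polynomially decaying eigenvalues and data with sub-Gaussian norm, under the assumptions of Section \ref{sec-ass}.
\begin{itemize}
\item For the usual estimators the answer is negative. If $\tau(1)$ is large enough to allow two roots near one, their worst-case risk is at least of order $n^{-a/(a+1)}$ (Theorem \ref{th-spec}). For constant $\tau$, the ridge estimator tuned as in \cite{MR} has worst-case risk at least of order $(m^*/n)^{1/2}$.
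\item For the problem itself the answer is positive. With i.i.d.\ or conditionally homoscedastic innovations, one tuning-free forecast attains $m^*/n$ over all stationary models in $\mathbf S(\tau)$, and this rate is optimal (Theorems \ref{th-low} and \ref{th-up}). This also provides, in the present setting, the adaptive procedure asked for in \cite{MR}.
\item The extension stops at homoscedasticity. Without it, no forecast improves on $n^{-a/(a+1)}$ (Theorem \ref{th-low}).
\end{itemize}

Sections 2 and 3 introduce the notation, the forecasts and the assumptions. Section 4 states the lower bounds and then the upper bound, and Section 5 concludes. The proofs are in Section 6, with two auxiliary lemmas in the Appendix.

\section{Functional framework}

Let $\HH$ be a real separable Hilbert space of infinite dimension, and write $(x\otimes y)h=\langle y,h\rangle x$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and $\preceq$ is the order of quadratic forms. For $A\succeq0$ set $\|y\|_A^2=\langle Ay,y\rangle$. If $A$ is also trace-class, set $\ld(A)=\log\det(\I+A)$.

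The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to inequalities valid for $n$ large enough. The constants and the threshold on $n$ depend only on the quantities $(\lambda_k),\tau,b,K,c_g$ introduced below. In Theorem \ref{th-spec} the threshold also depends on the sequence $(\mu_n)$. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$, uniformly over the model.

\section{Model}

The process $(X_t)_{t\in\mathbb Z}$ is centered and strictly stationary. With $\mathcal F_t=\sigma(X_s,s\le t)$,
\begin{equation}\label{model}
X_t=\rho X_{t-1}+\varepsilon_t,\qquad \E(\varepsilon_t\mid\mathcal F_{t-1})=0 .
\end{equation}
Let $C$ and $C_\varepsilon$ be the covariance operators of $X_0$ and $\varepsilon_0$. For every $T\ge1$,
\begin{equation}\label{lyap}
C=\Gamma_T+\rho^TC\rho^{*T},\qquad \Gamma_T=\sum_{h=0}^{T-1}\rho^hC_\varepsilon\rho^{*h}.
\end{equation}
A forecast is any measurable function $f$ of $X_1,\dots,X_{n+1}$, and its risk is
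\[
\mathcal R_n(f)=\E\|f-\rho X_{n+1}\|^2 .
\]
For $f=\widehat\rho X_{n+1}$, with $\widehat\rho$ computed from $X_1,\dots,X_n$, this is the risk of \cite{MR}. We then write $\mathcal R_n(\widehat\rho)$.

\subsection{Estimation procedures}

Set $C_n=n^{-1}\sum_{t=1}^{n-1}X_t\otimes X_t$ and $D_n=n^{-1}\sum_{t=1}^{n-1}X_{t+1}\otimes X_t$.

\begin{definition}
Let $c_g\ge1$, and let $(g_\alpha)_{\alpha>0}$ be a measurable family of real functions such that
\[
|g_\alpha(x)|\le \frac{c_g}{x+\alpha}\quad(x\ge0),\qquad |1-xg_\alpha(x)|\le\frac12\quad(x\ge c_g\alpha).
\]
Put $\widehat\rho_\alpha=D_ng_\alpha(C_n)$. A \emph{spectral estimator} is $\widehat\rho_{\widehat\alpha}$, where $\widehat\alpha>0$ is any measurable function of $X_1,\dots,X_n$. This function may be chosen with knowledge of the true model.
\end{definition}

The definition covers ridge, iterated Tikhonov regularization of fixed order \cite{EHN}, and functional PCA with any data-driven number of components.

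Our forecast is built in three steps.

\textbf{Ridge forecasts.} For $\kappa>0$, let $V_t=\kappa\I+\sum_{s=1}^tX_s\otimes X_s$ and
\[
F_t^\kappa=\Big(\sum_{s=1}^{t-1}X_{s+1}\otimes X_s\Big)V_{t-1}^{-1}X_t\,\one\{\|X_t\|^2\le\kappa\}.
\]

\textbf{Correction.} Let $n_0=\lfloor n/2\rfloor$ and $J=\{n_0+1,\dots,n\}$. For two penalties $\kappa,\kappa'$ and $t\in J$, put $\Delta_t=F_t^{\kappa'}-F_t^\kappa$ and $\widetilde V_t=\kappa'\I+\sum_{s\in J,\,s\le t}\Delta_s\otimes\Delta_s$. The errors of $F^\kappa$ are regressed on $\Delta$:
\begin{equation}\label{stack}
F_t^{\kappa,\kappa'}=F_t^\kappa+\Big(\sum_{s\in J,\,s<t}(X_{s+1}-F_s^\kappa)\otimes\Delta_s\Big)\widetilde V_t^{-1}\Delta_t .
\end{equation}
This is stacking \cite{Breiman} with an operator weight, fitted by the algorithm of Vovk, Azoury and Warmuth \cite{Vovk,AW}.

\textbf{Averaging.} Let $\mathcal K=\{2^j:0\le j\le\log_2n\}$, and let $[x]$ be the projection of $x$ on the centered ball of radius $\log n$. For $t\in J$ define
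\[
\overline F_t=\sum_{i\in\mathcal K^2}p_{t,i}[F_t^i],\qquad
p_{t,i}\propto\exp\Big(-\frac1{8\log^2n}\sum_{s\in J,\,s<t}\big\|[X_{s+1}]-[F_s^i]\big\|^2\Big),
\]
with weights summing to one. Write $\overline F_t=\varphi_t(X_1,\dots,X_t)$. Following \cite{HJW}, average over windows ending at the last observation:
\begin{equation}\label{final}
\widehat f_n=\frac1{|J|}\sum_{t\in J}\varphi_t(X_{n+2-t},\dots,X_{n+1}).
\end{equation}
This forecast depends on no parameter of the model and requires no eigenvector. It is not linear in $X_{n+1}$.

\subsection{Assumptions}\label{sec-ass}

\subsubsection{Smoothness of the data}

Fix $a>1$ and a strictly decreasing sequence $\lambda_k\asymp k^{-a}$. We assume
\[
\mathbf H_1:\quad C=\sum_{k\ge1}\lambda_k\,e_k\otimes e_k\ \text{ for an unknown orthonormal basis }(e_k).
\]

\subsubsection{Regularity of the autocorrelation operator}

Fix a positive non-decreasing function $\tau$ such that $\lambda_N\tau(N)$ is non-increasing and tends to zero. We assume that $\rho$ belongs to the class $\mathbf S(\tau)$ of \cite{MR}:
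\[
\mathbf H_2:\quad \max\Big\{\sum_{k\le N}\frac{\|\rho e_k\|^2}{\lambda_k},\ \frac1{\lambda_N}\sum_{k>N}\|\rho e_k\|^2\Big\}\le\tau(N)\quad\text{for all }N\ge1 .
\]
In particular,
\begin{equation}\label{source}
\|\rho(C+\lambda_N\I)^{-1/2}\|_2^2\le2\tau(N),\qquad \|\rho\|_2^2\le R^2:=2\lambda_1\tau(1).
\end{equation}

\subsubsection{Moments}

Fix $b\ge8\sum_k\lambda_k$ and $K\ge1$. We assume
\[
\mathbf H_3:\quad \E\exp(\|X_0\|^2/b)\le2,\qquad \E(\varepsilon_t\otimes\varepsilon_t\mid\mathcal F_{t-1})\preceq KC_\varepsilon .
\]
The first condition holds for every centered Gaussian element with covariance $\preceq2C$. For $K=1$ the second is an equality, since both sides have the same mean. The case $K=1$ thus means conditional homoscedasticity, and it includes i.i.d.\ innovations independent of the past.

Let $\mathfrak M_K$ be the set of models (\ref{model}) satisfying $\mathbf H_1$--$\mathbf H_3$. We assume neither $\|\rho\|_\infty<1$ nor that $C_\varepsilon^{-1/2}\rho$ is bounded. Eigenvalues of modulus one are allowed.

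\section{Main results}

As in \cite{MR}, set
\[
m^*=\max\Big\{m:\frac1n\le\frac{\lambda_m^2\tau(m)}m\Big\},\qquad\alpha^*=\lambda_{m^*}.
\]
The inequality holds at $m^*$ and fails at $m^*+1$. Since $\lambda_{m+1}\asymp\lambda_m$, this gives
\begin{equation}\label{mstar}
m^*\gtrsim n^{1/(2a+1)},\qquad(\alpha^*)^2\tau(m^*)\asymp\frac{m^*}n,\qquad\frac{m^*}{n\alpha^*}\le\alpha^*\tau(m^*)\to0 .
\end{equation}
The last relation implies $m^*/n=o(n^{-a/(a+1)})$.

\subsection{Lower bounds}

\subsubsection{Spectral estimators}

For $d\in\{1,2\}$ and $0<\mu<1$, let $\mathbf P_{d,\mu}$ be the model with i.i.d.\ Gaussian innovations defined by
\[
\rho=r\sum_{k=1}^de_k\otimes e_k,\qquad r^2=1-\frac\mu n,\qquad C_\varepsilon=C-\rho C\rho^* .
\]
It belongs to $\mathfrak M_1$ whenever $\tau(1)\ge2/\lambda_2$.

\begin{theorem}\label{th-spec}
Let $\mu=\mu_n\to0$ with $n\mu_n\to\infty$.
\begin{itemize}
\item[(i)] Under $\mathbf P_{2,\mu}$, every spectral estimator satisfies
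\[
\mathcal R_n(\widehat\rho_{\widehat\alpha})\gtrsim\min\{\mu,\ \mu^{-1/a}/n\}.
\]
If $\widehat\alpha\ge\mu$ almost surely, its risk is $\gtrsim\mu$.
\item[(ii)] Under $\mathbf P_{1,\mu}$, every deterministic $\alpha$ satisfies
\[
\mathcal R_n(\widehat\rho_\alpha)\gtrsim\min\{\mu^{3/2},\ \mu^{-1/a}/n\}.
\]
If $\alpha\ge\mu$, the risk is $\gtrsim\mu^{3/2}$.
\end{itemize}
\end{theorem}

\begin{remark}
Both examples satisfy $\|\rho\|_\infty<1$ and $\|C_\varepsilon^{-1/2}\rho\|_\infty<\infty$. Assumption $\mathbf A_3$ of \cite{MR} also asks that $k^{1+\xi}\|\rho e_k\|^2$ be monotone. This holds in the weak sense for $d=1$, and fails for $d=2$ between $k=1$ and $k=2$. Theorem \ref{th-spec} does not contradict the upper bound of \cite{MR}. It shows that the constants of that bound cannot be made uniform in the stability of the model.
\end{remark}

\subsubsection{Arbitrary forecasts}

\begin{theorem}\label{th-low}
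With the infimum taken over all forecasts,
\[
\inf_f\sup_{\mathfrak M_1}\mathcal R_n(f)\gtrsim\frac{m^*}n,\qquad
\inf_f\sup_{\mathfrak M_K}\mathcal R_n(f)\gtrsim n^{-a/(a+1)}\quad\text{for every }K>1 .
\]
\end{theorem}

The first rate is that of \cite{MR}. We include a short proof because nonlinear forecasts have to be covered.

\subsection{Upper bound}

\begin{theorem}\label{th-up}
The forecast (\ref{final}) satisfies
\[
\sup_{\mathfrak M_1}\mathcal R_n(\widehat f_n)\lesssim\frac{m^*}n,\qquad
\sup_{\mathfrak M_K}\mathcal R_n(\widehat f_n)\lesssim n^{-a/(a+1)}\quad\text{for every }K>1 .
\]
It is therefore minimax, up to constants, on every class $\mathfrak M_K$.
\end{theorem}

\begin{corollary}
Let $\tau(N)=\tau_0\lambda_N^{s-1}$ with $0<s\le1$ and $\tau(1)\ge2/\lambda_2$. The worst-case risks are as follows.
\[
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Forecast & Class & Risk & $a=2,\ s=1$\\ \hline\hline
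$\widehat f_n$ (minimax) & $\mathfrak M_1$ & $\asymp n^{-\frac{a(1+s)}{a(1+s)+1}}$ & $n^{-4/5}$\\ \hline
any spectral estimator & $\mathfrak M_1$ & $\gtrsim n^{-\frac a{a+1}}$ & $n^{-2/3}$\\ \hline
ridge with $\alpha=\alpha^*$ & $\mathfrak M_1$ & $\gtrsim n^{-\frac a{a(1+s)+1}}$ & $n^{-2/5}$\\ \hline
$\widehat f_n$ (minimax) & $\mathfrak M_K$, $K>1$ & $\asymp n^{-\frac a{a+1}}$ & $n^{-2/3}$\\ \hline
\end{tabular}
\]
\end{corollary}

The second and third rows follow from Theorem \ref{th-spec}(i), with $\mu=n^{-a/(a+1)}$ and $\mu=\alpha^*$. With a single root, part (ii) and $\mu=n^{-2a/(3a+2)}$ give the bound $n^{-3a/(3a+2)}$ for every deterministic $\alpha$. This is already slower than the minimax rate when $s>1/2$.

\subsection{The bias of the ridge estimator near the unit circle}

Under $\mathbf P_{2,\mu}$, the projection of the sample on $\mathrm{span}(e_1,e_2)$ stays within distance of order $\sqrt\mu$ of its starting point. One direction of this plane therefore has empirical variance of order $\mu$, although its stationary variance is at least $\lambda_2$. A spectral estimator either discards this direction, or keeps it together with about $\mu^{-1/a}$ directions of pure noise.

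The underlying difficulty is that regularity is measured with $C$, whereas a trajectory is only guaranteed to explore $\Gamma_T$ for moderate $T$. The next proposition is the key to Theorem \ref{th-up}. It shows that the regularity lost in passing from $C$ to $\Gamma_T$ is recovered from boundedly many output directions, which carry little noise.

\begin{proposition}\label{prop-split}
Let $\gamma=m^*/(n\alpha^*)$ and $d_0=\lfloor4R^2\rfloor$. Under $\mathbf H_1$ and $\mathbf H_2$, there are an integer $T\lesssim\gamma^{-1}(\log n)^{2d_0+2}$ and a deterministic operator $\Theta$ of rank at most $d_0$ such that
\[
\|\Theta\|_2\lesssim1,\qquad\tr(\Theta C_\varepsilon\Theta^*)\lesssim\gamma,\qquad
\big\|(\I-\Theta)\rho\,(\Gamma_T+\alpha^*\I)^{-1/2}\big\|_2^2\lesssim\tau(m^*).
\]
\end{proposition}

With $\kappa\asymp n\alpha^*$ and $\kappa'\asymp m^*$, the combination $(\I-\Theta)F_t^\kappa+\Theta F_t^{\kappa'}$ then has both small bias and small variance. The correction (\ref{stack}) competes with this combination without knowing $\Theta$.

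\section{Conclusion and Perspectives}

For polynomial spectra and sub-Gaussian norms, the rate of Mas and Roche extends to every stationary homoscedastic model in $\mathbf S(\tau)$. The extension requires leaving the class of spectral estimators, and it fails for heteroscedastic innovations.

Several questions are not settled here. The examples have $1-\|\rho\|_\infty=o(1/n)$, and we have not located the exact level of persistence at which ridge ceases to be optimal. The constants of Theorem \ref{th-up} grow at least exponentially with $R^2$ in our proof, which may not be necessary. Exponential spectra and data with finitely many moments are also left open.

\section{Proofs}

We first collect standard facts. The lower bounds are proved next, and the upper bound last.

\subsection{Technical results}

\begin{description}
\item[F1] If $V\succeq\kappa\I$ and $V'=V+z\otimes z$, then
\[
V^{-1}-V'^{-1}=\frac{V^{-1}z\otimes V^{-1}z}{1+\langle z,V^{-1}z\rangle}\succeq V'^{-1}z\otimes V'^{-1}z .
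\]
The denominator is at most $2$ if $\|z\|^2\le\kappa$. If $V_t=\kappa\I+\sum_{s\le t}z_s\otimes z_s$, telescoping determinants gives $\sum_t\langle z_t,V_t^{-1}z_t\rangle\le\ld(\kappa^{-1}\sum_tz_t\otimes z_t)$.

\item[F2] The function $\ld$ is increasing, concave, subadditive and bounded by the trace. Comparison with an integral gives $\ld(xC)\lesssim x^{1/a}$ for $x>0$. Inversion is decreasing and convex on positive invertible operators.

\item[F3] (Weyl and Carleman, see \cite[Section XI.6]{DS}.) Let $A$ be Hilbert--Schmidt, with eigenvalues $\zeta_i$ counted with algebraic multiplicity. Then $\sum|\zeta_i|^2\le\|A\|_2^2$. If no $\zeta_i$ equals $1$, then
\[
\|(\I-A)^{-1}\|_\infty\prod_i|(1-\zeta_i)e^{\zeta_i}|\le\exp\big((1+\|A\|_2^2)/2\big).
\]

\item[F4] (\cite[Theorem II.13]{DaSz}.) For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

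\item[F5] (\cite[Section 3.3]{CBL}.) If outcomes and predictions lie in a ball of radius $r$, the squared loss is $1/(8r^2)$-exp-concave. The exponentially weighted average of $N$ experts, with parameter $1/(8r^2)$, then has cumulative loss at most that of any expert plus $8r^2\log N$.

\item[F6] (Assouad, see \cite[Theorem 2.12]{Tsy}.) Consider laws indexed by $\theta\in\{-1,1\}^q$. If the Kullback--Leibler divergence between neighbours is at most $1/4$, every estimator has $\max_\theta\E_\theta\|\widehat\theta-\theta\|^2\ge q/4$.
\end{description}

\subsection{Lower bounds}

\textbf{Proof of Theorem \ref{th-spec}:} Let $Z_t$ and $Y_t$ be the projections of $X_t$ on $\mathrm{span}(e_1,\dots,e_d)$ and on its orthogonal complement. The $Y_t$ are i.i.d., independent of $(Z_t)$, with covariance $C'=\sum_{k>d}\lambda_ke_k\otimes e_k$. Given $X_1,\dots,X_n$, the element $X_{n+1}$ has mean $rZ_n$ and covariance $C_\varepsilon\succeq C'$. Since $\rho C'^{1/2}=0$, the conditional risk of $\widehat\rho_\alpha$ is at least
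\begin{equation}\label{cond}
r^2\|(\widehat\rho_\alpha-\rho)Z_n\|^2+\|\widehat\rho_\alpha C'^{1/2}\|_2^2 .
\end{equation}
We bound the first term simultaneously for all $\alpha\ge\mu$, and the second for all $\alpha\le\mu$.

\textbf{Step 1: the bias.} For $d=2$, let $v$ be the rotation of $Z_1/\|Z_1\|$ by a right angle in $\mathrm{span}(e_1,e_2)$. For $d=1$, let $v=e_1$. Put
\[
\zeta_t=\langle Z_t,v\rangle,\qquad\bar\zeta^{\,2}=\frac1n\sum_{t=1}^n\zeta_t^2,\qquad\bar X=\frac1n\sum_{t=1}^{n-1}X_t .
\]
For $\alpha\ge\mu$ we have $\sqrt x\,|g_\alpha(x)|\le c_g(x+\mu)^{-1/2}$. The Cauchy--Schwarz inequality and $\bar X\otimes\bar X\preceq C_n$ give
\begin{equation}\label{cs}
|\langle v,\widehat\rho_\alpha Z_n\rangle|\le\bar\zeta\,\|C_n^{1/2}g_\alpha(C_n)Z_n\|\le c_g\bar\zeta\,\|(C_n+\mu\I)^{-1/2}Z_n\|\le c_g\bar\zeta\Big(1+\frac{\|Z_n-\bar X\|}{\sqrt\mu}\Big).
\end{equation}

Let $\epsilon=1/(20c_g)$ and condition on $\{|\zeta_1|\le\epsilon\sqrt\mu\}$. This event has probability one if $d=2$, and probability $\asymp\sqrt\mu$ if $d=1$. The difference $Z_t-Z_1$ is a Gaussian random walk independent of $Z_1$, with step covariance $(\mu/n)(C-C')$, minus $(1-r)\sum_{s=1}^{t-1}Z_s$. The last term is $O_P(\mu)$ uniformly in $t\le n$. By Donsker's theorem, $\mu^{-1/2}(Z_{\lceil nu\rceil}-Z_1)$, $0<u\le1$, converges jointly with $v$ to a nondegenerate $d$-dimensional Brownian motion $\beta$ independent of $v$. Moreover $n^{-1}\sum_{t<n}Y_t=O_P(n^{-1/2})=o_P(\sqrt\mu)$.

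The conditions
\[
|\langle\beta(1),v\rangle|>2,\qquad\Big\|\beta(1)-\int_0^1\beta\Big\|<4,\qquad\int_0^1\langle\beta,v\rangle^2<\epsilon^2
\]
define an open set of pairs $(v,\beta)$. For each $v$ it contains the path $3u^jv$ for large $j$, so it has positive probability. Hence, with conditional probability bounded below,
\[
|\zeta_n|\ge\sqrt\mu,\qquad\|Z_n-\bar X\|\le4\sqrt\mu,\qquad\bar\zeta\le2\epsilon\sqrt\mu .
\]
On this event (\ref{cs}) is at most $\sqrt\mu/2$, while $|\langle v,\rho Z_n\rangle|\ge r\sqrt\mu$. Thus the first term of (\ref{cond}) is $\gtrsim\mu$ for all $\alpha\ge\mu$. The event has probability $\gtrsim1$ if $d=2$, and $\gtrsim\sqrt\mu$ if $d=1$.

\textbf{Step 2: reduction of the variance to the Gram matrix.} For $k>d$, the vectors $\xi_k=(\lambda_k^{-1/2}\langle X_t,e_k\rangle)_{1\le t<n}$ are independent and standard Gaussian. Write
\[
G=\frac1n\big(\langle X_s,X_t\rangle\big)_{1\le s,t<n}=G_Z+G_Y,\qquad G_Y=\frac1n\sum_{k>d}\lambda_k\xi_k\xi_k^\top,\qquad Q=\frac1n\sum_{k>d}\lambda_k^2\xi_k\xi_k^\top .
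\]
We claim that, with probability tending to one,
\begin{equation}\label{GQ}
\|G_Yw\|^2\lesssim w^\top Qw\quad\text{for all }w\in\mathbb R^{n-1}.
\end{equation}
Split $G_Y=G'+G''$, where $G'=n^{-1}\Xi\Lambda\Xi^\top$ contains the first $4n$ terms. By F4, the $n-1$ singular values of $\Xi$ lie in $[\sqrt n/2,4\sqrt n]$. Hence $G'^2\preceq16Q$ and $Q\succeq\frac14\lambda_{d+4n}^2\I$. Apply F4 to each block $2^jn<k-d\le2^{j+1}n$, $j\ge2$, with $x=(2^jn)^{1/2}$. A union bound gives $\|G''\|_\infty\le9\sum_{j\ge2}2^j\lambda_{2^jn}\lesssim n^{-a}$. This proves (\ref{GQ}).

For $j=3,4,5$ let $y_j=(\lambda_j^{-1/2}\langle X_{t+1},e_j\rangle)_{1\le t<n}$. The range of $G_Z$ has dimension at most two. For each $\alpha$ there is therefore a unit vector $c=(c_3,c_4,c_5)$ such that, with $y=\sum c_jy_j$ and $w=g_\alpha(G)y$, the vector $Gw$ is orthogonal to this range. Then $\|G_Yw\|\ge\|Gw\|$.

For $e=\sum c_j\lambda_j^{-1/2}e_j$ we have $\widehat\rho_\alpha^{\,*}e=n^{-1}\sum_{t<n}w_tX_t$. Let $E$ be the spectral subspace of $G$ for the eigenvalues $\ge c_g\mu$, and $P_E$ the orthogonal projector on it. If $\alpha\le\mu$, then $\|Gw\|\ge\|P_Ey\|/2$. Consequently
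\begin{equation}\label{varred}
\|\widehat\rho_\alpha C'^{1/2}\|_2^2\ge\lambda_5\|C'^{1/2}\widehat\rho_\alpha^{\,*}e\|^2=\frac{\lambda_5}n\,w^\top Qw\gtrsim\frac1n\min_{\|c\|=1}\Big\|P_E\sum c_jy_j\Big\|^2 .
\end{equation}

\textbf{Step 3: the variance.} Choose an integer $k_0\asymp\mu^{-1/a}$ with $\lambda_{k_0+10}\ge4c_g\mu$. Then $k_0\to\infty$ and $k_0=o(n)$. Applying F4 to $\xi_6,\dots,\xi_{k_0+10}$ shows that $\dim E\ge k_0+5$ with probability tending to one.

Condition on the first five coordinates of $X_1,\dots,X_n$, which determine the $y_j$. Let $S\subset\mathbb R^{n-1}$ be spanned by the five series $(\langle X_t,e_k\rangle)_{t<n}$, $k\le5$. The conditional law of $G$ is invariant under conjugation by the orthogonal maps that fix $S$ pointwise. Given its dimension $k_1\ge\dim E-5$, the space $E_0=E\cap S^\perp$ is thus uniformly distributed in $S^\perp$. For a fixed unit vector $x\in S^\perp$, the variable $k_1^{-1}\dim(S^\perp)\|P_{E_0}x\|^2$ has mean one and variance at most $2/k_1$. By polarization, with probability tending to one,
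\[
\|P_Ey\|^2\ge\|P_{E_0}y\|^2\ge\frac{k_0}{2n}\|P_{S^\perp}y\|^2\quad\text{for all }y\in\mathrm{span}(y_3,y_4,y_5).
\]
Let $o_1,o_2$ be the orthonormalization of the first two series. They are independent of the coordinates $3,4,5$. The Gram matrix of the eight vectors $o_1,o_2,\xi_j/\sqrt n,y_j/\sqrt n$, $j=3,4,5$, therefore tends to the identity in probability. So $\min_{\|c\|=1}\|P_{S^\perp}\sum c_jy_j\|^2\ge n/2$ with probability tending to one.

By (\ref{varred}), the second term of (\ref{cond}) is $\gtrsim\mu^{-1/a}/n$ for all $\alpha\le\mu$, on an event whose probability tends to one. For $d=2$, intersect this event with that of Step 1 to obtain (i). For $d=1$, use one event or the other according to the deterministic value of $\alpha$ to obtain (ii).\eop

\begin{lemma}\label{lem-ass}
Let $(f_k)$ be an orthonormal basis and $\theta\in\{-1,1\}^q$. Suppose that the variables $\langle X_t,f_k\rangle$, $k\ge2$, $0\le t\le n+1$, are independent centered Gaussians, with positive variances not depending on $\theta$. Let $x_t\in\mathbb R^q$ collect the standardized coordinates $2,\dots,q+1$ of $X_t$. Suppose also that
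\[
\langle X_t,f_1\rangle=\delta n^{-1/2}\theta^\top x_{t-1}+\sigma\eta_t,\qquad1\le t\le n+1,
\]
where the $\eta_t$ are further independent standard Gaussians and $0<\delta\le\sigma/4$. Then every real statistic $\phi$ satisfies
\[
\max_\theta\E_\theta\big(\phi-\delta n^{-1/2}\theta^\top x_{n+1}\big)^2\ge\frac{\delta^2q}{4n}.
\]
\end{lemma}

\textbf{Proof:} Let $\mathcal D$ consist of $x_0$ and all the coordinates of $X_1,\dots,X_{n+1}$ except $x_{n+1}$. The vector $x_{n+1}$ is standard Gaussian and independent of $\mathcal D$. Hence $\widehat\theta=\delta^{-1}\sqrt n\,\E(\phi x_{n+1}\mid\mathcal D)$ is a statistic. By Bessel's inequality the risk is at least $\delta^2n^{-1}\E_\theta\|\widehat\theta-\theta\|^2$. The divergence between neighbours is $2(n+1)\delta^2/(n\sigma^2)\le1/4$, and F6 applies.\eop

\textbf{Proof of Theorem \ref{th-low}:} In both constructions $\rho^2=0$, so that $X_t=\varepsilon_t+\rho\varepsilon_{t-1}$.

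\textbf{The case $K=1$.} Fix $(e_k)$, write $m=m^*$, and take i.i.d.\ Gaussian innovations with
\[
\rho_\theta=\delta\,e_1\otimes\sum_{k=2}^m\frac{\theta_{k-1}e_k}{\sqrt{n\lambda_k}},\qquad C_\varepsilon=C-\frac{\delta^2(m-1)}n\,e_1\otimes e_1,\qquad\delta\le1 .
\]
The stationary covariance is $C$. Both $\lambda_N\tau(N)$ and $\lambda_N^2\tau(N)/N$ are non-increasing, so for $N\le m$,
\[
\sum_{k\le N}\frac{\|\rho_\theta e_k\|^2}{\lambda_k}\le\frac N{n\lambda_N^2}\le\tau(N),\qquad\|\rho_\theta\|_2^2\le\frac m{n\lambda_m}\le\lambda_m\tau(m)\le\lambda_N\tau(N).
\]
The constraints for $N>m$ follow from the monotonicity of $\tau$. These models thus lie in $\mathfrak M_1$. For a small constant $\delta$, Lemma \ref{lem-ass} applies with $q=m-1$ and $\sigma^2\ge\lambda_1/2$.

\textbf{The case $K>1$.} We may assume $K\le2$. Fix a basis $(f_k)$, and put $q=\lceil n^{1/(a+1)}\rceil$ and $U=\mathrm{span}(f_2,\dots,f_{q+1})$. For each $\theta$, choose an orthonormal basis $e_2,\dots,e_{q+1}$ of $U$ with $e_2=q^{-1/2}\sum_k\theta_kf_{k+1}$. Take $e_k=f_k$ for the other indices, define $C$ by $\mathbf H_1$, and let
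\[
\rho=s\,e_1\otimes e_2,\qquad C_\varepsilon=C-s^2\lambda_2\,e_1\otimes e_1,\qquad 0<s^2\le\min\{1/2,\lambda_2\tau(1)\}.
\]
Then $\rho\in\mathbf S(\tau)$.

Let $\Sigma_0$ be obtained from $C_\varepsilon$ by replacing its restriction to $U$ with $\lambda_{q+1}\I_U$. This operator does not depend on $\theta$, and $\Sigma_0\preceq C_\varepsilon$. With $p=1-1/K$, set $\Sigma_1=K(C_\varepsilon-p\Sigma_0)$, so that $0\preceq\Sigma_1\preceq KC_\varepsilon$ and $p\Sigma_0+(1-p)\Sigma_1=C_\varepsilon$. Let $(\iota_t)$ be the stationary chain on $\{0,1\}$ that is redrawn from $(p,1-p)$ with probability $1/n$ at each step. Given this chain, let the $\varepsilon_t$ be independent with laws $\mathcal N(0,\Sigma_{\iota_t})$.

The covariance of $X_t$ is $C$. Given the chain, $X_t$ is Gaussian with covariance $\preceq2C$. The model therefore lies in $\mathfrak M_K$.

The event $\iota_0=\dots=\iota_{n+1}=0$ has probability at least $p/8$, whatever $\theta$. Conditionally on it, we are in the setting of Lemma \ref{lem-ass} with $\delta^2=s^2n\lambda_{q+1}/q\asymp s^2$ and $\sigma^2\ge\lambda_1/2$. For a small constant $s$, the worst-case risk is $\gtrsim q/n$.\eop

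\subsection{Upper bound}

Throughout this subsection $m=m^*$, $\alpha=\alpha^*$ and $\gamma=m/(n\alpha)$. By (\ref{mstar}) we may assume $1/n\le\gamma\le1/2$ and $\alpha\ge1/n$.

\subsubsection{Removing the slow directions}

\textbf{Proof of Proposition \ref{prop-split}:} By (\ref{lyap}), $\|\rho^*y\|_C\le\|y\|_C$ for all $y$. As $C$ is injective, the complex eigenvalues $z_i$ of $\rho^*$ satisfy $|z_i|\le1$. By F3, at most $d_0$ of them have modulus $\ge1/2$.

\textbf{Step 1: a gap between time scales.} Put $L=\log^2n$. One of the intervals $(\gamma L^{-j-1},\gamma L^{-j}]$, $0\le j\le d_0$, contains none of the numbers $1-|z_i|$. So there is $g\in[\gamma L^{-d_0},\gamma]$ such that every eigenvalue is either \emph{slow}, with $1-|z_i|\le g/L$, or \emph{fast}, with $1-|z_i|>g$.

Let $z_1,\dots,z_d$, $d\le d_0$, be the slow eigenvalues with multiplicity, and $W$ the corresponding real spectral subspace of $\rho^*$. Let $\Pi$ be the orthogonal projector on $W$, $\Pi'=\I-\Pi$, and $M=\Pi'\rho^*$. Since $W$ is invariant, $\Pi'\rho^{*h}=M^h$ for $h\ge1$, and the nonzero eigenvalues of $M$ are fast. With $T_0=\lceil L/g\rceil$, Lemma \ref{lem-power} in the Appendix shows that
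\[
\delta:=\|M^{T_0}\|_\infty\lesssim g^{-8R^2}e^{-L/2}
\]
is negligible. Set $T=(d+1)T_0$. If $d=0$, take $\Theta=0$ and go directly to Step 4.

\textbf{Step 2: the operator $\Theta$.} Let $A$ be the restriction of $\rho^*$ to $W$. Then $\|A\|_\infty\le R$ and $|\det A|\ge(1-\gamma)^d$, so $\|A^{-1}\|_\infty\lesssim1$. Define $\Theta$ by $\Theta^*=A^{-1}\Pi\rho^*$. It has rank at most $d$ and $\|\Theta\|_2\lesssim1$. Since $\rho^*\Theta^*=\Pi\rho^*$,
\begin{equation}\label{theta}
(\I-\Theta)\rho=\rho\Pi' .
\end{equation}
Let $C_W$ and $C_{\varepsilon,W}$ be the compressions of $C$ and $C_\varepsilon$ to $W$. By (\ref{lyap}), $C_W=A^*C_WA+C_{\varepsilon,W}$. The matrix $D=C_W^{-1/2}C_{\varepsilon,W}C_W^{-1/2}$ thus satisfies $0\preceq D\preceq\I$ and
\[
1-\|D\|_\infty\ge\det(\I-D)=(\det A)^2\ge1-2d\gamma .
\]
Hence $\|C_{\varepsilon,W}\|_\infty\le2d\lambda_1\gamma$. The range of $\Theta^*$ lies in $W$, so $\tr(\Theta C_\varepsilon\Theta^*)\lesssim\gamma$.

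\textbf{Step 3: two equivalent norms on $W$.} For $w\in W$, $\|w\|^2=\langle A^{-1}w,\rho w\rangle\lesssim\|w\|\,\|\rho w\|$. By (\ref{source}),
\[
\|w\|^2\lesssim\tau(N)\big(\|w\|_C^2+\lambda_N\|w\|^2\big),
\]
with a constant independent of $N$. Fix $N$ such that $\lambda_N\tau(N)$ is small enough to absorb the last term. Then
\begin{equation}\label{equiv}
\|w\|\lesssim\|w\|_C\qquad(w\in W).
\end{equation}

\textbf{Step 4: a filter.} We cancel the slow modes with a polynomial. This use of the Cayley--Hamilton theorem is familiar in the prediction of marginally stable systems, see \cite{SBR,TP}. Let
\[
p(z)=\prod_{i=1}^d\big(1-(z/z_i)^{T_0}\big)=\sum_{j=0}^dc_jz^{jT_0},\qquad c_0=1,\qquad Q=p(\rho^*).
\]
The $c_j$ are real, and $\sum|c_j|\lesssim1$ because $|z_i|^{-T_0}\le e^4$. In particular $\|Qy\|_C\lesssim\|y\|_C$. The characteristic polynomial of $A$ divides $p$, so $Q$ vanishes on $W$. It follows that $\rho^{*T_0}Q=Q\Pi'\rho^{*T_0}=QM^{T_0}$.

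Since $\Gamma_T=\sum_{j=0}^d\rho^{jT_0}\Gamma_{T_0}\rho^{*jT_0}$, equation (\ref{lyap}) and the Cauchy--Schwarz inequality give
\[
\|Qy\|_C^2=\|Qy\|_{\Gamma_{T_0}}^2+\|QM^{T_0}y\|_C^2\lesssim\|y\|_{\Gamma_T}^2+\delta^2\|y\|^2 .
\]
Now let $P=\Pi'+\Pi Q$. The difference $Q-P=\sum_{j\ge1}c_jM^{jT_0}$ has norm $\lesssim\delta$, so the same bound holds for $\|Py\|_C^2$. Moreover $Py-y\in W$, and (\ref{equiv}) gives $\|Py-y\|\lesssim\|Py-y\|_C\lesssim\|y\|$. As $\delta^2\le\alpha$,
\[
\|Py\|_{C+\alpha\I}^2\lesssim\|y\|_{\Gamma_T+\alpha\I}^2 .
\]
Finally $\Pi'P=\Pi'$, so (\ref{theta}) yields $(\I-\Theta)\rho=(\I-\Theta)\rho P$. Therefore
\[
\|(\I-\Theta)\rho(\Gamma_T+\alpha\I)^{-1/2}\|_2\le\|\I-\Theta\|_\infty\,\|\rho(C+\alpha\I)^{-1/2}\|_2\,\|(C+\alpha\I)^{1/2}P(\Gamma_T+\alpha\I)^{-1/2}\|_\infty ,
\]
which is $\lesssim\tau(m)^{1/2}$ by (\ref{source}).\eop

\subsubsection{Bias and variance of the ridge forecasts}

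Put $\chi(x)=\E\big(\|X_0\|^2\one\{\|X_0\|^2>x\}\big)$. By $\mathbf H_3$, $\chi(x)$ is negligible for $x\ge\log^2n$.

\begin{lemma}\label{lem-ridge}
In $\mathfrak M_K$ one can write $F_t^\kappa-\rho X_t=N_t-\rho B_t$, with $\|B_t\|\le\|X_t\|$ and
\begin{equation}\label{noise}
\sum_{t=1}^n\E\,N_t\otimes N_t\preceq2K\ld(nC/\kappa)\,C_\varepsilon .
\end{equation}
For every deterministic Hilbert--Schmidt operator $A$ and $0\le t_0<n$,
\begin{equation}\label{bias}
\sum_{t=t_0+1}^n\E\|AB_t\|^2\le2\kappa^2\,\E\tr(AV_{t_0}^{-1}A^*)+n\|A\|_\infty^2\chi(\kappa).
\end{equation}
\end{lemma}

\textbf{Proof:} Let $v_t=V_{t-1}^{-1}X_t\one\{\|X_t\|^2\le\kappa\}$ and $S_t=\sum_{s=1}^t\varepsilon_{s+1}\otimes X_s$. The decomposition holds with
\[
N_t=S_{t-1}v_t,\qquad B_t=\kappa v_t+X_t\one\{\|X_t\|^2>\kappa\}.
\]
At most one of the two terms of $B_t$ is nonzero. By F1, $v_t\otimes v_t\preceq2(V_{t-1}^{-1}-V_t^{-1})$, and telescoping gives (\ref{bias}).

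For (\ref{noise}) we use the recursion of Lai and Wei \cite{LW}. With $h_t=\langle X_t,V_t^{-1}X_t\rangle$,
\[
\E(S_tV_t^{-1}S_t^*\mid\mathcal F_t)\preceq S_{t-1}V_t^{-1}S_{t-1}^*+Kh_tC_\varepsilon\preceq S_{t-1}V_{t-1}^{-1}S_{t-1}^*-\tfrac12N_t\otimes N_t+Kh_tC_\varepsilon .
\]
Take expectations and sum over $t$. By F1, F2 and Jensen's inequality, $\sum_t\E h_t\le\ld(nC/\kappa)$.\eop

\subsubsection{The correction}

\begin{proposition}\label{prop-corr}
If $\kappa\asymp n\alpha$ and $\kappa'\asymp m$, then $\sum_{t\in J}\E\|F_t^{\kappa,\kappa'}-\rho X_t\|^2\lesssim m$ uniformly over $\mathfrak M_1$.
\end{proposition}

\textbf{Proof:} Take $T$ and $\Theta$ from Proposition \ref{prop-split}, and put $\rho_1=(\I-\Theta)\rho$. Write $N_t,B_t$ and $N_t',B_t'$ for the terms of Lemma \ref{lem-ridge} with penalties $\kappa$ and $\kappa'$. All sums run over $J$.

\textbf{Step 1: the oracle combination.} We have $\ld(nC/\kappa)\lesssim\alpha^{-1/a}\lesssim m$. The quantity $\ell'=\ld(nC/\kappa')\lesssim(n/m)^{1/a}$ satisfies
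\begin{equation}\label{ell}
\gamma\ell'\lesssim m\gamma^{1-1/a}\le m,\qquad\ell'\lesssim m^2,
\end{equation}
because $n/m=(\alpha\gamma)^{-1}$ and $n\lesssim m^{2a+1}$. By (\ref{noise}), and by (\ref{bias}) with $t_0=0$,
\begin{equation}\label{three}
\sum\E\big(\|N_t\|^2+\|\Theta N_t'\|^2+\|\rho B_t'\|^2\big)\lesssim m+\gamma\ell'+\kappa'\lesssim m .
\end{equation}

Next, $\kappa/T\gtrsim m(\log n)^{-2d_0-2}$, which exceeds a positive power of $n$. In particular $T\le n_0$, and the remainder in Lemma \ref{lem-excite} of the Appendix is negligible. That lemma, (\ref{bias}) with $t_0=n_0$, and Proposition \ref{prop-split} give
\begin{equation}\label{four}
\sum\E\|\rho_1B_t\|^2\lesssim\frac{\kappa^2}n\|\rho_1(\Gamma_T+\alpha\I)^{-1/2}\|_2^2+1\lesssim n\alpha^2\tau(m)+1\lesssim m .
\end{equation}
Since $F_t^\kappa+\Theta\Delta_t-\rho X_t=(\I-\Theta)N_t-\rho_1B_t+\Theta N_t'-\Theta\rho B_t'$, we obtain
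\begin{equation}\label{oracle}
\sum\E\|F_t^\kappa+\Theta\Delta_t-\rho X_t\|^2\lesssim m .
\end{equation}

\textbf{Step 2: the regret.} We recall the argument of \cite{Vovk,AW}. Put
\[
y_t=X_{t+1}-F_t^\kappa,\quad A_t=\sum_{s\in J,\,s\le t}y_s\otimes\Delta_s,\quad\widehat y_t=A_{t-1}\widetilde V_t^{-1}\Delta_t,\quad\widetilde h_t=\langle\Delta_t,\widetilde V_t^{-1}\Delta_t\rangle\le1 .
\]
By F1, the quantity $\psi_t=\tr(A_t\widetilde V_t^{-1}A_t^*)$ satisfies
\[
\psi_t\le\psi_{t-1}-\|\widehat y_t\|^2+2\langle y_t,\widehat y_t\rangle+\widetilde h_t\|y_t\|^2 .
\]
The minimum of $\sum\|y_t-\Theta'\Delta_t\|^2+\kappa'\|\Theta'\|_2^2$ over all $\Theta'$ equals $\sum\|y_t\|^2-\psi_n$. Hence
\[
\sum\|y_t-\widehat y_t\|^2\le\sum\|y_t-\Theta\Delta_t\|^2+\kappa'\|\Theta\|_2^2+\sum\widetilde h_t\|y_t\|^2 .
\]
Take expectations and subtract $|J|\tr C_\varepsilon$ from both sides. By (\ref{oracle}),
\[
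\sum\E\|F_t^{\kappa,\kappa'}-\rho X_t\|^2\lesssim m+\sum\E\,\widetilde h_t\big(\tr C_\varepsilon+\|N_t\|^2+R^2\|X_t\|^2\big)\lesssim m+\log^2n\sum\E\widetilde h_t .
\]
The last inequality uses (\ref{three}) and a truncation of $\|X_t\|$ at $\log n$.

\textbf{Step 3: the effective dimension of $\Delta$.} Decompose
\[
\Delta_t=N_t'+(\rho_1B_t-N_t-\rho B_t')+\Theta\rho B_t ,
\]
and let $\Sigma_1,\Sigma_2,\Sigma_3$ be the sums over $J$ of the second moment operators of the three terms. By (\ref{noise}), $\Sigma_1\preceq2\ell'C$. By (\ref{three}) and (\ref{four}), $\tr\Sigma_2\lesssim m$. The operator $\Sigma_3$ has rank at most $d_0$ and norm $\lesssim n$. Then F1, F2 and (\ref{ell}) give
\[
\sum\E\widetilde h_t\le\sum_{i=1}^3\ld(3\Sigma_i/\kappa')\lesssim(\ell'/m)^{1/a}+1+\log n\lesssim m^{1/a}.
\]
Since $a>1$ and $m$ exceeds a positive power of $n$, we have $m^{1/a}\log^2n\lesssim m$.\eop

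\textbf{Proof of Theorem \ref{th-up}:} The map $x\mapsto[x]$ is $1$-Lipschitz, and
\[
\|X_{t+1}-\overline F_t\|^2\le\big\|[X_{t+1}]-\overline F_t\big\|^2+4\|X_{t+1}\|^2\one\{\|X_{t+1}\|>\log n\}.
\]
Apply F5, take expectations, and subtract $|J|\tr C_\varepsilon$. Convexity and stationarity then give, for every $i\in\mathcal K^2$,
\[
|J|\,\mathcal R_n(\widehat f_n)\le\sum_{t\in J}\E\|\overline F_t-\rho X_t\|^2\le\sum_{t\in J}\E\|F_t^i-\rho X_t\|^2+16\log^2n\,\log|\mathcal K|+4n\chi(\log^2n).
\]
The last two terms are smaller than any positive power of $n$.

For $K=1$, the grid contains a pair satisfying the conditions of Proposition \ref{prop-corr}, and the first bound follows.

For $K>1$, take $\kappa=\kappa'\asymp n^{1/(a+1)}$. Then $\Delta_t=0$ and $F_t^i=F_t^\kappa$. Lemma \ref{lem-ridge} with $t_0=0$ bounds the sum by a constant times $(n/\kappa)^{1/a}+\kappa\asymp n^{1/(a+1)}$.\eop

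\section{Appendix}

\subsection{Powers of a Hilbert--Schmidt operator}

\begin{lemma}\label{lem-power}
Let $\|M\|_2\le R$, and suppose that the spectral radius of $M$ is at most $1-g$, with $0<g\le1/2$. Then $\|M^h\|_\infty\le c(R)\,g^{-8R^2}e^{-gh/2}$ for all $h\ge1$.
\end{lemma}

\textbf{Proof:} Let $|z|=1-g/2$. Then $\|M/z\|_2^2\le2R^2$, and the eigenvalues $\zeta_i$ of $M/z$ satisfy $|\zeta_i|\le1-g/2$. At most $8R^2$ of them have modulus above $1/2$, and for these $|(1-\zeta_i)e^{\zeta_i}|\ge g/(2e)$. For the others, $|(1-\zeta_i)e^{\zeta_i}|\ge e^{-|\zeta_i|^2}$. By F3, $\|(z\I-M)^{-1}\|_\infty\le c(R)g^{-8R^2}$. Cauchy's formula for $M^h$ on this circle gives the result.\eop

\subsection{What a single trajectory explores}

Bounding an empirical covariance from below by a finite-horizon Gramian is an idea of \cite{SMTJR}. The following version is dimension-free and needs no small-ball condition.

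\begin{lemma}\label{lem-excite}
In $\mathfrak M_1$, let $1\le T\le n_0$ and $\nu=\kappa/T$. Then
\[
\E V_{n_0}^{-1}\preceq\Big(\kappa\I+\frac{n_0}4\Gamma_T\Big)^{-1}+n\nu^{-2}\chi(\nu)\,\I .
\]
\end{lemma}

\textbf{Proof:} Let $k=\lfloor n_0/T\rfloor$ and $\epsilon=\nu^{-2}\chi(\nu)$. For $1\le u\le T$ and $0\le j\le k$, set
\[
A_j^{(u)}=\Big(\nu\I+\sum_{i=0}^{j-1}X_{u+iT}\otimes X_{u+iT}\Big)^{-1}.
\]
We have $V_{n_0}\succeq\sum_u(A_k^{(u)})^{-1}$, so F2 gives $V_{n_0}^{-1}\preceq T^{-2}\sum_uA_k^{(u)}$.

Fix $u$, drop it from the notation, and write $Z=X_{u+jT}$. By F1,
\[
A_{j+1}\preceq A_j-\tfrac12A_j(Z\otimes Z)A_j+\nu^{-2}\|Z\|^2\one\{\|Z\|^2>\nu\}\,\I .
\]
The operator $A_j$ is $\mathcal F_{u+(j-1)T}$-measurable. Homoscedasticity gives $\E(Z\otimes Z\mid\mathcal F_{u+(j-1)T})\succeq\Gamma_T$. With $\bar A_j=\E A_j$, Jensen's inequality gives $\E(A_j\Gamma_TA_j)\succeq\bar A_j\Gamma_T\bar A_j$. Using $\I-D\preceq(\I+D)^{-1}$ for $D\succeq0$, we get
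\[
\bar A_{j+1}\preceq\bar A_j-\tfrac12\bar A_j\Gamma_T\bar A_j+\epsilon\I\preceq\Phi(\bar A_j)+\epsilon\I,\qquad\Phi(A)=\big(A^{-1}+\tfrac12\Gamma_T\big)^{-1}.
\]
The map $\Phi$ is increasing. On functions of $\Gamma_T$ it acts through the scalar maps $x\mapsto x/(1+yx/2)$, $y\ge0$, which are $1$-Lipschitz on $[0,\infty)$. By induction,
\[
\bar A_j\preceq\big(\nu\I+\tfrac j2\Gamma_T\big)^{-1}+j\epsilon\I .
\]
Take $j=k$, sum over $u$, and use $kT\ge n_0/2$.\eop

\end{document}
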